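\documentclass[onecolumn,11pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\tr}{tr}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Fq}{\mathcal{F}_q}
\newcommand{\deq}{\triangleq}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\ux}{\underline{x}}

\begin{document}

\title{\huge A Short Proof of the Coset-Code Rate Region for the $3$to$1$ Classical-Quantum Interference Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the inner bound of Atif, Padakandla and Pradhan to the capacity region of a $3$to$1$ classical-quantum interference channel with finite input alphabets, finite-dimensional outputs and average cost constraints. The existing proofs use nested coset codes and a measurement that simultaneously decodes a message and the sum of two interfering codewords. We give a proof that needs neither. The two interfering inputs are conditioned on syndromes computed with a common random matrix, and every receiver uses an ordinary single-user decoder. The rates then follow from the chain rule and one entropy estimate for linear hashing, which we prove in full. The same argument yields the message-splitting inner bound stated by those authors.
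\end{abstract}

\section{Introduction}
Algebraic structure helps in a network because it limits the number of interference patterns that a receiver can see. The idea goes back to K\"orner and Marton \cite{KM}: if two terminals apply the same linear map to their sequences, the sum of the images is the image of the sum. Padakandla, Sahebi and Pradhan \cite{PSP} built on it to obtain inner bounds for classical $3$-user interference channels.

Our subject is the $3$-user classical-quantum interference channel ($3$-CQIC). Atif, Padakandla and Pradhan \cite[Thm.~1]{APP} derived a coset-code inner bound for $3$to$1$-CQICs, in which only receiver (Rx) $1$ is disturbed by the other transmitters (Txs). Their proof shapes the inputs with nested coset codes and a covering lemma. It adapts the simultaneous decoder of Fawzi et al.\ \cite{FHSSW}, so that Rx $1$ recovers its message together with the sum of the interfering codewords. The analysis involves a pinching lemma, seven types of decoding error, and a separate point-to-point coding theorem for nested coset codes.

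Gouiaa and Padakandla \cite{GP} later obtained larger regions for general $3$-CQICs. Their Lemma~1 is the closest subsequent result. It is proved with nested coset codes, a likelihood encoder, and Sen's tilting, smoothing and augmentation \cite{Sen}. Wilde \cite{Wilde26} and Kubo and Nagaoka \cite{KN} have recently given new treatments of simultaneous decoding for multiple-access channels. Each of these works has to combine several non-commuting tests into one measurement.

We show that the bound of \cite{APP} does not require this step. We put the algebraic structure into an $n$-letter \emph{input distribution} and let every Rx treat interference as noise. It then suffices to bound three mutual informations up to $o(n)$. Each bound takes a few lines and one application of the same hashing lemma (Lemma~\ref{lem:hash}). The only quantum results that we quote are textbook entropy inequalities and the single-user Holevo--Schumacher--Westmoreland (HSW) theorem for unstructured random codes.

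The ingredients are known. Treating interference as noise over blocks is the direct part of Ahlswede's multi-letter characterization \cite{Ahl}. Conditioning inputs on hash values underlies the methods of Yassaee, Aref and Gohari \cite{YAG} and of Muramatsu \cite{Mur}, and Renes and Renner \cite{RR} built codes for quantum channels from hashing. Bandemer, El Gamal and Kim \cite{BEK} evaluated similar $n$-letter entropies for classical unstructured codes. Lemma~\ref{lem:hash} is the equivocation rate of privacy amplification, due in the quantum case to Hayashi \cite{Hay}, and our proof of it uses the collision calculation of Renner and K\"onig \cite{RK}. Our contribution is to combine these ideas with the K\"orner--Marton identity so that the coset-code region follows from single-user decoding. We are not aware of an earlier proof along these lines.

The argument gives Theorem~\ref{thm:main}, which contains both the main theorem of \cite{APP} (Sec.~\ref{sec:main}) and the message-splitting bound whose proof is only outlined there (Sec.~\ref{sec:split}). Our codes are not nested coset codes, so the point-to-point result \cite[Thm.~2]{APP} is neither used nor reproved. We also do not treat the regions of \cite{GP} in which all three Rxs decode interference.

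\section{Preliminaries and Problem Statement}
\label{sec:prelims}
All alphabets are finite, all Hilbert spaces are finite dimensional, and logarithms are to base $2$. We write $[n]\deq\{1,\dots,n\}$ and $[x]^+\deq\max\{x,0\}$. The field with $q$ elements is $\Fq$, with addition $\oplus$. An underline denotes a triple, as in $\ux=(x_1,x_2,x_3)$. POVM and PMF stand for positive operator valued measure and probability mass function.

A $3$-CQIC assigns a density operator $\rho_{\ux}$ on $\mathcal{H}_{Y_1}\otimes\mathcal{H}_{Y_2}\otimes\mathcal{H}_{Y_3}$ to every $\ux\in\mathcal{X}_1\times\mathcal{X}_2\times\mathcal{X}_3$. Over $n$ uses the output is $\rho_{\ux^n}\deq\bigotimes_{i=1}^n\rho_{\ux_i}$. Tx $j$ has a cost function $\kappa_j:\mathcal{X}_j\to[0,\infty)$ and pays $\overline{\kappa}_j(x_j^n)\deq\frac1n\sum_i\kappa_j(x_{ji})$. The next three definitions follow \cite{APP}.

\begin{definition}
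A code of block-length $n$ gives each user $j\in[3]$ an encoder $e_j:[M_j]\to\mathcal{X}_j^n$ and a POVM $\{\lambda_{j,m}:m\in[M_j]\}$ on $\mathcal{H}_{Y_j}^{\otimes n}$. Its error probability and costs are
\[
\xi\deq1-\frac{1}{M_1M_2M_3}\sum_{\underline{m}}\tr\big[(\lambda_{1,m_1}\otimes\lambda_{2,m_2}\otimes\lambda_{3,m_3})\,\rho_{e_1(m_1)e_2(m_2)e_3(m_3)}\big],
\quad
\tau(e_j)\deq\frac1{M_j}\sum_{m}\overline{\kappa}_j(e_j(m)).
\]
\end{definition}

\begin{definition}
A rate-cost vector $(\underline{R},\underline{\tau})\in[0,\infty)^6$ is achievable if some sequence of codes, indexed by the block-length $n$, has $\xi\to0$, $\frac1n\log M_j\to R_j$ and $\lim\tau(e_j)\le\tau_j$ for $j\in[3]$.
\end{definition}

\begin{definition}
A $3$-CQIC is a $3$to$1$-CQIC if, for $j=2,3$, the marginal of $\rho_{\ux}$ on $Y_j$ depends only on $x_j$.
\end{definition}

The set of achievable vectors is convex by time sharing, and closed by a diagonal argument.

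We write $H$ for the von Neumann entropy and use its basic properties \cite[Ch.~11]{WildeBook}. These are the chain rule, $I(A;B|C)\ge0$, and $0\le H(A|B)\le\log|\mathcal{A}|$ for classical $A$, together with
\begin{align}
\sum_ip_iH(\rho_i)\le H\Big(\sum_ip_i\rho_i\Big)&\le\sum_ip_iH(\rho_i)+H(p),\label{eq:mix}\\
H(\rho)&\ge-\log\tr\rho^2.\label{eq:coll}
\end{align}
Inequality \eqref{eq:coll} is Jensen's inequality applied to the eigenvalues. We need one coding theorem, in its usual random-coding form.

\begin{fact}[HSW theorem \cite{Hol,SW}]
\label{fact:HSW}
Let $(\omega_x:x\in\mathcal{X})$ be density operators on $\mathcal{H}_Y$ and let $p$ be a PMF on $\mathcal{X}$. Suppose $R=0$ or $0<R<I(X;Y)$, evaluated on $\sum_xp(x)\proj{x}\otimes\omega_x$. Draw $\lceil2^{NR}\rceil$ codewords independently from $p^N$. Then there is a decoding POVM, determined by the codebook, whose average error probability over $N$ uses of $x\mapsto\omega_x$ tends to $0$ in expectation as $N\to\infty$.
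\end{fact}

\subsection{Illustration of the Central Idea}
The following discussion is motivation only and is not used in the proofs.

\begin{example}
\label{ex:add}
Take binary inputs and $\rho_{\ux}=\alpha_{x_1\oplus x_2\oplus x_3}\otimes\beta_{x_2}\otimes\beta_{x_3}$, where $\alpha_0,\alpha_1,\beta_0,\beta_1$ are arbitrary qubit states. Let the inputs be independent, with $X_2,X_3$ uniform, and put $U=X_2\oplus X_3$.
\end{example}

With i.i.d.\ inputs, $U^n$ masks $X_1^n$ completely, and treating it as noise gives user $1$ rate zero. Suppose now that the syndromes $GX_2^n$ and $GX_3^n$ are announced, where $G$ is a random binary matrix with about $ns$ rows.

Rx $j\in\{2,3\}$ lacks $nH(X_j|Y_j)$ bits of information about $X_j^n$. As long as $s\le H(X_j|Y_j)$, the syndrome is nearly independent of its output, and announcing it costs user $j$ no rate. Rx $1$ lacks $nH(U|Y_1)$ bits about $U^n$, and it obtains $GU^n$ by adding the syndromes. Once $s\ge H(U|Y_1)$, almost no uncertainty about the interference remains. So if $H(U|Y_1)\le H(X_j|Y_j)$, one value of $s$ suits all three users.

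No actual announcement is needed. The inputs are still independent given the syndromes, so the syndromes can be fixed in advance, like any time-sharing variable.

\section{Rate Region using Cosets of a Common Code}
\label{sec:main}
We state the bound in the form in which the proof delivers it. As in \cite{GP}, the $3$to$1$ property is not needed.

\begin{theorem}
\label{thm:main}
Consider a $3$-CQIC with finite inputs and finite-dimensional outputs, and a PMF $p=p_{X_1}p_{V_2X_2}p_{V_3X_3}$ with $V_2,V_3\in\Fq$. Let $U\deq V_2\oplus V_3$. A vector $(\underline{R},\underline{\tau})\in[0,\infty)^6$ is achievable if $\EE[\kappa_j(X_j)]\le\tau_j$ for $j\in[3]$ and, for $j=2,3$,
\begin{align}
R_1&\le I(X_1;Y_1|U),\qquad R_j\le I(X_j;Y_j),\label{eq:ind}\\
R_1+R_j&\le I(X_1;Y_1|U)+I(X_j;Y_j)+H(V_j|Y_j)-H(U|Y_1).\label{eq:sum}
\end{align}
All quantities are evaluated on
\[
\sigma\deq\sum_{\ux,v_2,v_3}p(\ux,v_2,v_3)\,\proj{\ux,v_2,v_3,v_2\oplus v_3}\otimes\rho_{\ux}.
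\]
\end{theorem}

\begin{corollary}[{\cite[Thm.~1]{APP}}]
\label{cor:APP}
For a $3$to$1$-CQIC, with $p$, $U$ and $\sigma$ as above, a rate-cost vector is achievable if $\EE[\kappa_j(X_j)]\le\tau_j$ for $j\in[3]$ and, for $j=2,3$,
\begin{align*}
R_1&\le I(X_1;Y_1|U),\qquad R_j\le I(V_j;Y_j),\\
R_j&\le\min\{H(V_2),H(V_3)\}-H(U)+I(U;Y_1|X_1),\\
R_1+R_j&\le\min\{H(V_2),H(V_3)\}-H(U)+I(X_1U;Y_1).
\end{align*}
\end{corollary}

The last term is printed as $I(Y_1;V_1U)$ in \cite{APP}. No $V_1$ is defined in that statement, and Proposition~6 there shows that $X_1$ is meant.

\begin{proof}[Proof of Corollary~\ref{cor:APP}]
Given $X_j$, the state of $Y_j$ does not depend on $V_j$. Hence
\begin{equation}
\label{eq:markov}
I(X_j;Y_j)=I(V_jX_j;Y_j)=I(V_j;Y_j)+I(X_j;Y_j|V_j).
\end{equation}
In particular $I(V_j;Y_j)\le I(X_j;Y_j)$, so the first line of the hypothesis gives \eqref{eq:ind}. By \eqref{eq:markov} and the chain rule, the right side of \eqref{eq:sum} equals
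\[
H(V_j)-H(U)+I(X_1U;Y_1)+I(X_j;Y_j|V_j),
\]
so the last line gives \eqref{eq:sum}.
\end{proof}

\begin{example}
In Example~\ref{ex:add}, take $V_j=X_j$. If $H(U|Y_1)\le H(X_j|Y_j)$, then \eqref{eq:sum} follows from \eqref{eq:ind}. The three interference-free rates $I(X_1;Y_1|U)$, $I(X_2;Y_2)$ and $I(X_3;Y_3)$ are then achievable together, whether or not the states commute.
\end{example}

The next three subsections prove Theorem~\ref{thm:main}.

\subsection{Encoding Technique}
Fix $s\ge0$, to be chosen at the end, and let $\ell\deq\lceil ns/\log q\rceil$. Let the systems $X_j^n,V_j^n,U^n,Y_j^n$ be in the state $\sigma^{\otimes n}$. Let $G$ be uniform on $\Fq^{\ell\times n}$ and independent of them. Define
\[
S_2\deq GV_2^n,\qquad S_3\deq GV_3^n,\qquad T\deq(G,S_2,S_3).
\]
If $\ell=0$, these variables are constants. Since the two syndromes use the same matrix,
\begin{equation}
\label{eq:KM}
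S\deq S_2\oplus S_3=GU^n.
\end{equation}
Given $G$, the three variables $X_1^n$, $(X_2^n,S_2)$ and $(X_3^n,S_3)$ are independent. Therefore $X_1^n,X_2^n,X_3^n$ are independent given $T$. The users time-share over the values of $T$. For each value, Tx $j$ uses a random code whose letters are $n$-blocks drawn from the conditional law of $X_j^n$.

\subsection{Decoding Description}
Each Rx applies the single-user decoder of Fact~\ref{fact:HSW} to its own codebook and ignores the other two. The resulting rates are given by the classical-quantum version of Ahlswede's bound \cite{Ahl}, which is proved in Sec.~\ref{sec:proofprop}.

\begin{prop}
\label{prop:TIN}
Fix $n$. Let the inputs $X_1^n,X_2^n,X_3^n$ to $n$ uses of a $3$-CQIC be independent given a finite-valued random variable $T$. Then $(\underline{R},\underline{\tau})$ is achievable whenever
\[
0\le R_j\le\tfrac1nI(X_j^n;Y_j^n|T)\quad\text{and}\quad\tau_j\ge\EE[\overline{\kappa}_j(X_j^n)]\qquad\text{for }j\in[3].
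\]
\end{prop}

For our inputs $\EE[\overline{\kappa}_j(X_j^n)]=\EE[\kappa_j(X_j)]\le\tau_j$, so only the three mutual informations remain to be estimated.

\subsection{Rate Analysis}
The following lemma is proved in Sec.~\ref{sec:prooflemma}.

\begin{lemma}
\label{lem:hash}
Let $\varphi$ be a state of a classical variable $Z\in\Fq$ and a quantum system $B$, and let $Z^nB^n$ be in the state $\varphi^{\otimes n}$. Fix $s\ge0$, put $\ell=\lceil ns/\log q\rceil$, and let $G$ be uniform on $\Fq^{\ell\times n}$ and independent of $Z^nB^n$. Then the syndrome $S=GZ^n$ satisfies
\[
H(S|B^n,G)\ge n\min\{s,H(Z|B)\}-o(n).
\]
\end{lemma}

\textit{Receivers $2$ and $3$:} Let $\{j,k\}=\{2,3\}$. Given $(G,S_j)$, the syndrome $S_k$ is independent of $X_j^n$. Hence
\begin{align}
I(X_j^n;Y_j^n|T)&=I(X_j^n;Y_j^n,S_k|G,S_j)\ \ge\ I(X_j^n;Y_j^n|G,S_j)\nonumber\\
&=I(X_j^n,S_j;Y_j^n|G)-I(S_j;Y_j^n|G)\nonumber\\
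&\ge nI(X_j;Y_j)-\ell\log q+H(S_j|Y_j^n,G)\nonumber\\
&\ge n\Big(I(X_j;Y_j)-[s-H(V_j|Y_j)]^+\Big)-o(n).\label{eq:Rxj}
\end{align}
The third line discards $S_j$ from the first term and uses $H(S_j|G)\le\ell\log q$. The last line is Lemma~\ref{lem:hash} with $(Z,B)=(V_j,Y_j)$.

\textit{Receiver $1$:} The input $X_1^n$ is independent of $(T,U^n)$. By \eqref{eq:KM}, $S$ is a function of $T$ and also a function of $(G,U^n)$. Hence
\begin{align}
I(X_1^n;Y_1^n|T)&=I(X_1^n;Y_1^n,T)\ \ge\ I(X_1^n;Y_1^n,G,S)\nonumber\\
&=I(X_1^n;Y_1^n,G,U^n)-I(X_1^n;U^n|Y_1^n,G,S)\nonumber\\
&\ge nI(X_1;Y_1|U)-H(U^n|Y_1^n,G,S)\nonumber\\
&=nI(X_1;Y_1|U)-nH(U|Y_1)+H(S|Y_1^n,G)\nonumber\\
&\ge n\Big(I(X_1;Y_1|U)-[H(U|Y_1)-s]^+\Big)-o(n).\label{eq:Rx1}
\end{align}
The third line uses that $U^n$ is classical, and the fourth is the chain rule for $H(U^n,S|Y_1^n,G)=nH(U|Y_1)$. The last line is Lemma~\ref{lem:hash} with $(Z,B)=(U,Y_1)$.

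\textit{Choice of $s$:} Suppose that \eqref{eq:ind} and \eqref{eq:sum} hold. Put
\[
\Delta\deq I(X_1;Y_1|U)-R_1\ge0,\qquad s\deq[H(U|Y_1)-\Delta]^+.
\]
Then $[H(U|Y_1)-s]^+\le\Delta$. For $j=2,3$, we have
\[
[s-H(V_j|Y_j)]^+=[H(U|Y_1)-\Delta-H(V_j|Y_j)]^+\le I(X_j;Y_j)-R_j,
\]
where the equality uses $H(V_j|Y_j)\ge0$ and the inequality uses \eqref{eq:ind} and \eqref{eq:sum}. So \eqref{eq:Rxj} and \eqref{eq:Rx1} give $\frac1nI(X_j^n;Y_j^n|T)\ge R_j-\epsilon_n$ for all $j\in[3]$, with $\epsilon_n\to0$. By Proposition~\ref{prop:TIN}, the rates $[R_j-\epsilon_n]^+$ are achievable with costs $\underline{\tau}$ for every $n$. The achievable set is closed, and Theorem~\ref{thm:main} follows.\hfill$\square$

\section{Rate Region with Message Splitting}
\label{sec:split}
In \cite{APP}, a second inner bound is stated for a scheme in which Txs $2$ and $3$ split their messages. It needs no further coding argument here, because the codebooks above already use the randomness of $X_j^n$ given $V_j^n$. We omit the two auxiliary variables of that statement that appear in none of its inequalities.

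\begin{corollary}[{\cite[Thm.~3]{APP}}]
Consider a $3$to$1$-CQIC and a PMF $p_{X_1}p_{U_2X_2}p_{U_3X_3}$ with $U_2,U_3\in\Fq$, and let $W\deq U_2\oplus U_3$. A non-negative rate triple is achievable, with costs $\EE[\kappa_j(X_j)]$, if for $j=2,3$,
\begin{align*}
R_j&\le I(U_jX_j;Y_j),\\
R_1&\le\min\{0,H(U_j)-H(W|Y_1)\}+I(X_1;WY_1),\\
R_1+R_j&\le I(X_j;Y_j|U_j)+I(X_1;WY_1)+H(U_j)-H(W|Y_1).
\end{align*}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $V_j=U_j$, so that $U=W$. Since $X_1$ and $W$ are independent, $I(X_1;WY_1)=I(X_1;Y_1|W)$. By \eqref{eq:markov}, the first two lines imply \eqref{eq:ind}. Also by \eqref{eq:markov}, $I(X_j;Y_j|U_j)+H(U_j)=I(X_j;Y_j)+H(U_j|Y_j)$, so the third line is \eqref{eq:sum}.
\end{proof}

\section{Proof of Lemma \ref{lem:hash}}
\label{sec:prooflemma}
We remove the atypically large eigenvalues and then count collisions. Write
\[
\varphi^{\otimes n}=\sum_{z\in\Fq^n}\proj{z}\otimes\omega_z,\qquad\omega\deq\sum_z\omega_z=(\varphi^B)^{\otimes n}.
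\]
Fix $\delta>0$ and put
\[
a\deq2^{-n(H(ZB)-\delta)},\qquad b\deq2^{-n(H(B)-\delta)},\qquad h\deq H(B)+\min\{s,H(Z|B)\}.
\]
Let $\omega_z'$ be $\omega_z$ with its eigenvalues above $a$ replaced by zero. Let $\Pi$ project onto the eigenspaces of $\omega$ with eigenvalue at most $b$. Set $\eta_z\deq\Pi\omega_z'\Pi$ and $\mu\deq\sum_z\tr\eta_z$. Then
\begin{equation}
\label{eq:trunc}
0\le\eta_z\le aI,\qquad\sum_z\eta_z\le\Pi\omega\Pi\le bI,\qquad
1\ge\mu\ge\tr(\Pi\omega)-\sum_z\tr(\omega_z-\omega_z').
\end{equation}
The eigenvalues of $\omega$ and of $\varphi^{\otimes n}$ form i.i.d.\ distributions with per-letter entropies $H(B)$ and $H(ZB)$. The weak law of large numbers therefore gives $\tr(\Pi\omega)\to1$ and $\sum_z\tr(\omega_z-\omega'_z)\to0$. Thus $\mu\to1$, and we take $n$ large enough that $\mu>0$.

For $g\in\Fq^{\ell\times n}$, define the state of $(S,B^n)$ given $G=g$, and its truncation of trace $\mu$, by
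\[
\theta_g\deq\sum_z\proj{gz}\otimes\omega_z,\qquad\zeta_g\deq\sum_z\proj{gz}\otimes\eta_z.
\]
For $z\ne z'$, the vector $G(z-z')$ is uniform, so $\PP(Gz=Gz')=q^{-\ell}\le2^{-ns}$. Since $\tr(\eta_z\eta_{z'})\ge0$, \eqref{eq:trunc} gives
\begin{align}
\EE\tr\zeta_G^2&=\sum_{z,z'}\PP(Gz=Gz')\tr(\eta_z\eta_{z'})
\le\sum_z\tr\eta_z^2+2^{-ns}\tr\Big[\Big(\sum_z\eta_z\Big)^2\Big]\nonumber\\
&\le a+2^{-ns}b\le2^{1-n(h-\delta)}.\label{eq:second}
\end{align}

To return from $\zeta_g$ to $\theta_g$, let $D\deq2\Pi-I$, a unitary acting on $B^n$. We have
\[
\tfrac12(\theta_g+D\theta_gD)=\Pi\theta_g\Pi+(I-\Pi)\theta_g(I-\Pi)\ge\zeta_g.
\]
The state on the left is an equal mixture of two states of entropy $H(\theta_g)$. By the inequality, it is also a mixture in which $\zeta_g/\mu$ has weight $\mu$. The two halves of \eqref{eq:mix}, followed by \eqref{eq:coll}, give
\[
H(\theta_g)+1\ \ge\ H\big(\tfrac12(\theta_g+D\theta_gD)\big)\ \ge\ \mu H(\zeta_g/\mu)\ \ge\ -\mu\log\frac{\tr\zeta_g^2}{\mu^2}.
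\]
Averaging over $G$, with Jensen's inequality and \eqref{eq:second}, we get
\[
\EE H(\theta_G)\ge\mu\big(n(h-\delta)-1+2\log\mu\big)-1=n(h-\delta)-o(n).
\]
Finally, $H(S|B^n,G)=\EE H(\theta_G)-nH(B)$, and $\delta>0$ was arbitrary.\hfill$\square$

\section{Proof of Proposition \ref{prop:TIN}}
\label{sec:proofprop}
Suppose first that $T$ is constant. By closedness we may assume, for each $j$, that $R_j=0$ or $nR_j<I(X_j^n;Y_j^n)$. Draw three independent codebooks. Codebook $j$ has $M_j=\lceil2^{NnR_j}\rceil$ words of $N$ blocks each, and all its blocks are drawn independently from the law of $X_j^n$.

Let $\omega_{j,x_j^n}$ be the $Y_j^n$-marginal of $\rho_{\ux^n}$, averaged over the laws of the other two inputs. The channel $x_j^n\mapsto\omega_{j,x_j^n}$ has mutual information $I(X_j^n;Y_j^n)$. Rx $j$ uses the POVM that Fact~\ref{fact:HSW} provides for this channel and codebook $j$.

Fix codebook $j$ and the three messages, and let $x_j^n(1),\dots,x_j^n(N)$ be the blocks sent by Tx $j$. Averaged over the other two codebooks, the state at Rx $j$ is exactly $\bigotimes_{i=1}^N\omega_{j,x_j^n(i)}$. The POVM of Rx $j$ does not depend on those codebooks, and its average error probability $\xi_j$ is linear in the received states. Hence $\EE\,\xi_j$ is the expected error in Fact~\ref{fact:HSW}, which tends to $0$ as $N\to\infty$.

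The three measurements act on different systems, so the ordinary union bound gives $\xi\le\xi_1+\xi_2+\xi_3$. Moreover, $\tau(e_j)$ is an average of $NM_j$ independent copies of the bounded variable $\overline{\kappa}_j(X_j^n)$. Therefore
\[
\EE\Big[\xi+\sum_{j=1}^3\big|\tau(e_j)-\EE[\overline{\kappa}_j(X_j^n)]\big|\Big]\longrightarrow0.
\]
For each $N$, choose codebooks for which the bracketed quantity is at most its expectation. Block-lengths not divisible by $n$ are handled by appending fewer than $n$ fixed symbols, which changes no limit. This proves the claim for constant $T$.

For general $T$, write $R_j=\frac{c_j}{n}I(X_j^n;Y_j^n|T)$ with $c_j\in[0,1]$. For each value $t$ of positive probability, the first part shows that the rates $\frac{c_j}{n}I(X_j^n;Y_j^n|T=t)$ are achievable with costs $\EE[\overline{\kappa}_j(X_j^n)|T=t]$. By convexity, so is their average over $t$, which has rates $R_j$ and costs $\EE[\overline{\kappa}_j(X_j^n)]\le\tau_j$.\hfill$\square$

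\end{document}
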